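# Approximating the Worst Local Optimum in Weighted Constraint Satisfaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orlin, Punnen, and Schulz showed that a solution that no neighbor improves by much can be found in polynomial time. We ask whether one can also find a solution that is nearly as good as some true local optimum. For weighted MAX $k$SAT with exactly $k\ge3$ literals per clause and the flip neighborhood, we prove that it is PLS-hard to satisfy a fraction $1-2^{-k}+\varepsilon$ of the weight, even if every local optimum satisfies a fraction $1-\varepsilon$. Thus, unless all problems in PLS can be solved in polynomial time, the ratio of a random assignment is optimal even against the worst local optimum. The same holds for MAX $k$LIN with threshold $1/2$. For weighted MAX CUT and MAX 2SAT we obtain PLS-hardness for ratios above $16/17$ and $21/22$. These results follow from a general reduction, valid for MAX CUT and all nontrivial Boolean constraint problems with negations. It turns witness-preserving hardness of approximating the global optimum into PLS-hardness of approximating the worst local optimum, with arbitrarily small loss in the ratio.

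## 1. Introduction

A *constraint language* $\Gamma$ is a finite set of Boolean predicates. An instance $I$ of MAX CSP($\Gamma$) is a list of constraints. Each constraint applies a predicate from $\Gamma$ to distinct Boolean variables and has a positive rational weight, written in binary. The *value* $\mathrm{val}_I(x)$ of an assignment $x$ is the fraction of the total weight that it satisfies. The standard examples are MAX CUT, where $\Gamma=\{\ne\}$; MAX $k$SAT, with clauses of exactly $k$ literals; and MAX $k$LIN, with equations modulo 2 in exactly $k$ variables.

We call $\Gamma$ *admissible* if $\Gamma=\{\neq\}$, or if $\Gamma$ is closed under negation of arguments and contains a predicate whose multilinear polynomial has degree at least two. The degree condition excludes only trivial problems.

An assignment is a *local optimum* if no flip of a single variable increases its value. Finding one is a problem in the class PLS of Johnson, Papadimitriou, and Yannakakis (1988), and it is PLS-complete for MAX CUT (Schäffer and Yannakakis 1991). A search problem is *PLS-hard* if every problem in PLS reduces to it by polynomial-time maps of instances and solutions.

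Orlin, Punnen, and Schulz (2004) proposed approximation as a way around this hardness. For every linear combinatorial optimization problem with an efficiently searchable neighborhood, they compute a solution that no neighbor beats by more than a factor $1+\varepsilon$, in time polynomial in the input size and $1/\varepsilon$. They also address the quality of that solution. If local optima are always within a factor $\alpha$ of the global optimum, their algorithm achieves $\alpha$ up to an error $\varepsilon$ (their Theorem 4.3). The hypothesis concerns all weight vectors, and the algorithm applies it to rounded weights.

Local search is popular, however, because on many instances its results are far better than such a worst-case factor. One would therefore like a polynomial-time algorithm that nearly matches local search on the instance at hand. The weakest such request uses the worst local optimum as the benchmark. We say that $x$ is a *$\rho$-approximation of the worst local optimum* if

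$$\mathrm{val}_I(x)\ \ge\ \rho\cdot\min\{\mathrm{val}_I(y): y\text{ is a local optimum of } I\}.$$

Every local optimum qualifies for every $\rho\le1$, so this task is no harder than PLS. We show that, for MAX $k$SAT and MAX $k$LIN with $k\ge 3$, it becomes PLS-hard exactly where approximating the global optimum becomes NP-hard.

**Related Work.** The benchmark is due to Klauck (1996), whose paper is the closest to this one. He proved that the worst local optimum cannot be approximated efficiently, unless P = PLS, for several weighted problems, including 0/1-PROGRAMMING, MAX HOPFIELD, and the TSP. His notion of completeness also rules out approximation of the global optimum. It therefore does not apply to MAX CUT or MAX $k$SAT, which have constant-factor approximations. To our knowledge, not even an approximation scheme for the worst local optimum had been excluded for these problems. Lampis (2021) studied the different task of finding the worst locally optimal cut. Feige and Jozeph (2015) used total search problems to make good solutions hard to find even when the optimal value is easy to estimate.

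Our thresholds are those of Håstad (2001) for the global optimum. His theorem easily yields instances on which finding a good assignment is PLS-hard, but it says nothing about their local optima. The difficulty is to remove all bad local optima without shrinking the gap. In particular, any added gadget may carry only a tiny share of the weight.

For this we borrow *spatial coupling* from coding theory (Kudekar, Richardson, and Urbanke 2011), which Hassani, Macris, and Urbanke (2013) applied to random constraint problems. Comparing a coupled configuration with its shift is the method of Yedla et al. (2014), who analyze monotone recursions. We apply it to worst-case instances, where there is no monotonicity, and use slowly decaying weights in its place.

**Our Results.** Section 2 contains the main construction (Theorem 2.4). Suppose that good assignments of an instance $I$, over an admissible language, can be computed from the solutions of some PLS problem. We transform $I$ into an instance $J$ over the same language in which *every* local optimum is almost that good. Conversely, every assignment of $J$ can be decoded into an assignment of $I$ with almost no loss in value.

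Section 3 draws the consequences. Every witness-preserving gap reduction for an admissible language transfers to the worst local optimum (Theorem 3.1). This gives the tight thresholds $1-2^{-k}$ for MAX $k$SAT and $1/2$ for MAX $k$LIN, for $k\ge3$. It also gives the bounds $16/17$ for MAX CUT and $21/22$ for MAX 2SAT, which we do not claim to be tight (Theorem 3.4). The instances have weights of exponential range. This is unavoidable unless P = PLS, since with polynomially bounded integer weights local search runs in polynomial time.

Section 4 treats larger neighborhoods and gap reductions that do not preserve witnesses. It ends with a contrast: a guarantee that holds for all weight vectors can be attained in polynomial time without any loss.

## 2. A Reduction That Eliminates Bad Local Optima

Fix an admissible language $\Gamma$ of maximum arity $k$. The input to the reduction consists of an instance $I$ of MAX CSP($\Gamma$) with $n$ variables and total weight 1, rationals $c\in[0,1]$ and $\varepsilon\in(0,1)$, a graph $G$ with positive integer edge weights, and a Boolean circuit $D$ that maps cuts of $G$ to assignments of $I$. We are interested in inputs for which

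$$\mathrm{val}_I(D(\sigma))\ge c\quad\text{for every locally optimal cut }\sigma\text{ of }G. \tag{2.1}$$

The instance $J$ has two parts. The *chain* consists of many overlapping copies of $I$ and carries almost all the weight. It begins with $n$ variables $z$, called the *seed*, and at a local optimum the whole chain is nearly as good as its seed. The *latch* makes sure that the seed has value at least $c$. It must be much heavier than the constraints at the seed, but these form so small a part of the chain that the latch is still negligible. Figure 1 lists the steps, whose ingredients we now define.

> **Input:** $I$, $c$, $\varepsilon$, $G$, $D$.
> **Output:** An instance $J$ of MAX CSP($\Gamma$).
>
> **Step 1:** Construct the latch polynomial $Q$ of Lemma 2.2.
> **Step 2:** With $\kappa$ from Lemma 2.3, set $L:=\lceil4/\varepsilon\rceil$, $N:=\lceil\kappa\|Q\|\rceil$, $w:=k^2L^2N$, $M:=LNw$, and $T:=LM$.
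> **Step 3:** Construct the chain of $I$ with parameters $w,M,T$, using the variables $z$ of $Q$ as its seed.
> **Step 4:** Add the constraints that represent $wQ$ according to Lemma 2.3, and output the result.

FIGURE 1. Reduction **Seed and Spread**

**The chain.** Let $F:[0,1]^n\to[0,1]$ be the multilinear extension of $\mathrm{val}_I$. Thus $F(p)$ is the expected value of an assignment whose bits are independent with means $p$. Take layers $x^0,\dots,x^{T+w-1}$ of $n$ Boolean variables each. The first $w$ layers are identified with the seed: $x^0=\dots=x^{w-1}=z$. The variables of the other layers are all distinct and are called *free*. With $\gamma:=1-1/M$, put

$$p^i:=\frac1w\sum_{\ell=i}^{i+w-1}x^\ell\quad(0\le i\le T),\qquad \Phi:=\sum_{i=1}^T\gamma^{i-1}F(p^i).$$

The function $\Phi$ is the satisfied weight of the following instance of MAX CSP($\Gamma$). For each $i\in\{1,\dots,T\}$, each constraint $P(x_{v_1},\dots,x_{v_r})$ of $I$ with weight $a$, and all $\ell_1,\dots,\ell_r\in\{i,\dots,i+w-1\}$, it contains $P(x^{\ell_1}_{v_1},\dots,x^{\ell_r}_{v_r})$ with weight $a\gamma^{i-1}w^{-r}$. This instance is the chain. Its total weight is $W:=M(1-\gamma^T)$.

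**Lemma 2.1.** *The chain has the following properties.*

(i) *If no flip of a free variable increases $\Phi$, then $\Phi/W\ge \mathrm{val}_I(z)-\gamma^T-k^2M/w^2$.*

(ii) *From any assignment of the chain one can compute in polynomial time an assignment of $I$ of value at least $\Phi/W$.*

(iii) *Flipping a seed variable changes $\Phi$ by less than $w$.*

*Proof.* (i) Every constraint of the chain has distinct variables, so the polynomial $\Phi$ is multilinear. Changing a single free variable $x^\ell_v$ to the current value of $x^{\ell-1}_v$ therefore changes $\Phi$ by exactly

$$\frac{\partial\Phi}{\partial x^\ell_v}\,\bigl(x_v^{\ell-1}-x_v^\ell\bigr).$$

By hypothesis this number is nonpositive. Sum it over all $v$ and all $\ell\ge w$. Since $x^{\ell-1}-x^\ell=0$ for $1\le\ell<w$, the chain rule gives

$$\sum_{i=1}^T\gamma^{i-1}\,\nabla F(p^i)\cdot(p^{i-1}-p^i)\le0. \tag{2.2}$$

The entries of $p^{i-1}-p^i=(x^{i-1}-x^{i+w-1})/w$ have absolute value at most $1/w$. For the multilinear extension of a predicate, the pure second derivatives vanish, and the at most $k(k-1)$ mixed ones lie in $[-2,2]$. As $F$ is a convex combination of such extensions, Taylor's theorem yields

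$$F(p^{i-1})-F(p^i)\le\nabla F(p^i)\cdot(p^{i-1}-p^i)+k^2/w^2.$$

Multiply by $\gamma^{i-1}$, sum over $i$, and use (2.2) and $W\le M$. The result is

$$\frac{k^2M}{w^2}\ \ge\ \sum_{i=1}^T\gamma^{i-1}\bigl(F(p^{i-1})-F(p^i)\bigr)\ =\ F(p^0)-(1-\gamma)\Phi-\gamma^TF(p^T).$$

Now $p^0=z$, $F(p^T)\le1$, and $(1-\gamma)\Phi=\Phi/M\le\Phi/W$. This proves (i).

(ii) The quotient $\Phi/W$ is a weighted average of $F(p^1),\dots,F(p^T)$. Take the best $p^i$ and round its coordinates one at a time. Since $F$ is linear in each coordinate, this can be done without decreasing $F$.

(iii) The seed occurs only in the terms with $1\le i\le w-1$, each of which lies in $[0,1]$. □

With equal weights, the sum in this proof would telescope to $F(p^0)-F(p^T)$ and control only the last copy of $I$. The decay makes the objective $\Phi$ itself appear. Note also that the error is small as long as $M\ll w^2$, whereas the constraints at the seed weigh less than $w$. The seed thus controls a weight that exceeds its own by any desired polynomial factor.

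**The latch.** A circuit can be evaluated at local optima by giving its gates geometrically decreasing weights, a standard device in PLS-reductions (Schäffer and Yannakakis 1991). Its outputs are then exponentially weak, however, and cannot hold the seed. We let them write into a register on which no other force acts. Once the register contains a good assignment, a heavy switch locks it and connects it to the seed.

Call a multilinear polynomial $Q$ in 0/1-variables *repulsive* if it has degree at most two and its quadratic coefficients are nonpositive. Let $\|Q\|$ be the sum of the absolute values of its coefficients.

**Lemma 2.2.** *From $I,c,G,D$ one can construct in polynomial time a repulsive polynomial $Q$, with variables including $z_1,\dots,z_n$, such that $\|Q\|$ is bounded by a polynomial in the input size and the following holds under (2.1). Suppose that, at some assignment, no flip of a variable $z_v$ increases $Q$ by 1 or more, and no flip of another variable increases $Q$ at all. Then $\mathrm{val}_I(z)\ge c$.*

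*Proof.* Let $C$ be a polynomial-size circuit of fan-in two that accepts $x$ if and only if $\mathrm{val}_I(x)\ge c$. We form its conflict graph $H$, in the manner of Feige et al. (1996). For every input $x_v$ there is a group of two nodes, "$x_v=0$" and "$x_v=1$". We denote the first by $u(v)$. For every gate there is a group with one node for each consistent assignment to the gate's input and output wires. At the final gate we keep only the assignments with output 1. Two nodes are adjacent if they give different values to some wire.

Let $m$ be the number of groups, and let $S(x)$ be the set of nodes that agree with the computation of $C$ on $x$. Each group is a clique, so an independent set has at most $m$ nodes. The independent sets with $m$ nodes are exactly the sets $S(x)$ with $x$ accepted.

Introduce a register variable $a_u$ for each node $u$, and a switch variable $t$. With $R:=2n+1$, let

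$$Q_1:=-(2R+2)\sum_{uu'\in E(H)}a_ua_{u'}\ +\ R(1-t)\Bigl(2\sum_ua_u-2m+1\Bigr)\ +\ \sum_{v=1}^nz_v\bigl(1-2a_{u(v)}-2t\bigr).$$

Next, introduce one variable $\sigma_i$ per vertex of $G$. Take a circuit of NOR gates $g_1,\dots,g_s$, in topological order, that computes from $\sigma$ the bits $b_u$ defined by $b_u=0$ if and only if $u\in S(D(\sigma))$. We may assume that the $b_u$ are distinct gates. Treat the gates as variables, write $g_j',g_j''$ for the inputs of $g_j$, and let

$$Q_0:=\mathrm{cut}_G(\sigma)+\sum_{j=1}^s6^{-j}g_j(1-2g_j'-2g_j'')+6^{-s-1}\sum_ua_u(1-2b_u).$$

Here $\mathrm{cut}_G$ is the weighted sum of the terms $\sigma_i+\sigma_{i'}-2\sigma_i\sigma_{i'}$ over the edges $ii'$ of $G$. The polynomial $Q:=Q_1+Q_0/\|Q_0\|$ is repulsive, and $\|Q\|=O(nm^2)$.

Consider an assignment as in the statement, and let $S:=\{u:a_u=1\}$. We proceed in five steps.

(1) *The cut $\sigma$ is locally optimal and all gates are correct.* An improving flip of $\sigma_i$ gains at least 1 in $\mathrm{cut}_G$ and changes the rest of $Q_0$ by at most $4\sum_{j\ge1}6^{-j}<1$. Correcting $g_j$ gains at least $6^{-j}$ in its own term and changes the later terms by at most $4\sum_{i>j}6^{-i}<6^{-j}$. These variables do not occur in $Q_1$, so the claim follows. By (2.1), the set $S^*:=\{u:b_u=0\}$ is therefore independent and has $m$ nodes.

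(2) *We have $z_v=1$ if and only if $a_{u(v)}=t=0$.* Otherwise flipping $z_v$ gains at least 1.

(3) *The set $S$ is independent.* Removing a node that has a neighbor in $S$ gains at least $2R+2$ in the first term of $Q_1$. It loses at most $2R$ in the second term, nothing in the third, and at most 1 in $Q_0/\|Q_0\|$.

(4) *We have $t=0$.* Suppose $t=1$. Then $z=0$ by (2), and the last two terms of $Q_1$ vanish whatever the register contains. Removing a node of $S\setminus S^*$ would increase $Q$, so $S\subseteq S^*$. Adding a node of $S^*\setminus S$ would create no conflict and increase $Q$, so $S=S^*$. But then flipping $t$ gains $R$, a contradiction.

(5) *We have $|S|=m$.* Otherwise $|S|<m$ by (3). Flipping $t$ to 1 then gains at least $R$ in the second term of $Q_1$ and loses at most $2n<R$ in the third.

Hence $S=S(x)$ for some accepted $x$, and (2) and (4) give $z_v=1-a_{u(v)}=x_v$ for all $v$. □

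**Representing the latch.** It remains to express $Q$ by constraints from $\Gamma$. We call $\Gamma$ *symmetric* if all its predicates are invariant under complementing all arguments. In that case, complementing an assignment preserves its value and its local optimality.

**Lemma 2.3.** *There is a constant $\kappa=\kappa(\Gamma)$ with the following property. For every repulsive $Q$ one can construct in polynomial time an instance $K$ of* MAX CSP($\Gamma$), *on the variables of $Q$ and some auxiliary variables, with total weight at most $\kappa\|Q\|$. Let $K'$ be any instance over $\Gamma$ that avoids the auxiliary variables, and let $\Phi'$ be its satisfied weight. Then every local optimum of $K\cup K'$, possibly after complementation if $\Gamma$ is symmetric, restricts to a local optimum of $Q+\Phi'$.*

*Proof.* We have $-2xy=[x\ne y]+(1-x)+(1-y)-2$. Up to an additive constant, $Q$ is thus a nonnegative combination of functions $x$, $1-x$, and $[x\ne y]$, with coefficients summing to $O(\|Q\|)$. It suffices to express these three functions using auxiliary variables whose values at a local optimum are known.

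For $\Gamma=\{\ne\}$, use $[x\ne y]$, $[x\ne o]$, and $[x\ne o']$ with auxiliary variables $o,o'$. Add the constraint $o\ne o'$ with twice the total weight of the others. It holds at every local optimum, so after complementation $o=0$ and $o'=1$.

Now let $\Gamma$ be closed under negations. Expand $P\in\Gamma$ as $\sum_X\hat P(X)\chi_X$, where $\chi_X(x)=(-1)^{\sum_{i\in X}x_i}$. Call $d\ge1$ *available* if $\hat P(X)\neq0$ for some $P\in\Gamma$ and some $X$ with $|X|=d$. The average of $P(x\oplus b)$ over all $b$ with $\chi_X(b)=\pm1$ is $\hat P(\emptyset)\pm\hat P(X)\chi_X(x)$. Fill the positions outside $X$ with dummy variables. We can then simulate any equation modulo 2 in exactly $d$ variables, up to an additive constant and at a constant factor in weight.

By admissibility, some $d\ge2$ is available. Padding equations with at most $d-1$ variables of value zero gives the three functions. To produce these zeros, we *force* a variable by an equation that outweighs all other constraints containing that variable. Such an equation holds at every local optimum. If $d'$ is available, we can force several new variables to equal the same sum of $d'-1$ dummy variables, and hence to equal one another.

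If all available numbers are even, then $\Gamma$ is symmetric. We make the padding variables equal, and after complementation their common value is zero. If an odd $d'$ is available, we make $d'-1$ variables equal and force each padding variable to equal their sum, which is zero. In both cases $O(1)$ variables are forced. Choosing the forcing weights in reverse order of use increases the total weight by a constant factor. □

We can now put the pieces together.

**Theorem 2.4.** *Let $\Gamma$ be admissible. Reduction Seed and Spread runs in time polynomial in the input size and $1/\varepsilon$, and its output $J$ has the following properties.*

(a) *If (2.1) holds, then every local optimum of $J$ has value at least $c-\varepsilon$.*

(b) *From any assignment $y$ of $J$ one can compute in polynomial time an assignment $x$ of $I$ with $\mathrm{val}_I(x)\ge\mathrm{val}_J(y)-\varepsilon$.*

*Proof.* The parameters $w,M,T$ are polynomially bounded. The chain has at most $Tw^k$ constraints per constraint of $I$, and each power of $\gamma$ has $O(T\log M)$ bits. This gives the running time.

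The choices in Step 2 yield $k^2M/w^2=1/L$ and $\gamma^T\le e^{-L}\le1/L$. In particular, $W\ge M/2$. The constraints added in Step 4 weigh at most $Nw=M/L\le2W/L$. Every assignment $y$ therefore satisfies

$$|\mathrm{val}_J(y)-\Phi(y)/W|\le2/L. \tag{2.3}$$

Part (b) follows from (2.3) and Lemma 2.1(ii).

For (a), let $y$ be a local optimum of $J$. By Lemma 2.3 we may assume that it is a local optimum of $wQ+\Phi$. The two summands share only the seed. By Lemma 2.1(iii), flipping a seed variable increases $Q$ by less than 1, so Lemma 2.2 gives $\mathrm{val}_I(z)\ge c$. Lemma 2.1(i) then gives $\Phi/W\ge c-2/L$. By (2.3), $\mathrm{val}_J(y)\ge c-4/L\ge c-\varepsilon$. □

## 3. Hardness Results

A *$\rho$-gap reduction* for MAX CSP($\Gamma$) is a polynomial-time map from Boolean circuits $C$ to pairs $(I,c)$, where $c\ge c_0$ for a constant $c_0>0$, such that:

(G1) from any satisfying input of $C$ one can compute in polynomial time an assignment of $I$ of value at least $c$;

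(G2) if $C$ is unsatisfiable, then every assignment of $I$ has value less than $\rho c$.

It is *witness-preserving* if, in addition:

(G3) from any assignment of value at least $\rho c$ one can compute in polynomial time a satisfying input of $C$.

**Theorem 3.1.** *Let $\Gamma$ be admissible and $\rho<\rho'\le1$. If* MAX CSP($\Gamma$) *has a witness-preserving $\rho$-gap reduction, then finding a $\rho'$-approximation of the worst local optimum is PLS-hard.*

*Proof.* We reduce from finding a locally optimal cut in a graph $G$. Let $C$ accept exactly the locally optimal cuts of $G$. Let $(I,c)$ be its image under the gap reduction, and let $D$ be a circuit for the algorithm in (G1). Then (2.1) holds. Apply Theorem 2.4 with $\varepsilon\le c_0(\rho'-\rho)/2$. A $\rho'$-approximation of the worst local optimum of $J$ has value at least $\rho'(c-\varepsilon)$. It yields an assignment of $I$ of value at least $\rho'c-2\varepsilon\ge\rho c$, and (G3) returns a locally optimal cut of $G$. □

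To apply the theorem, we need to know that Håstad's reduction preserves witnesses. This is implicit in the known proofs, and we claim no novelty for it. We verify it because the usual statements assert only (G2).

A *projection game* consists of a distribution on the edges $(u,v)$ of a bipartite graph with sides $U,V$, label sets $A,B$, and a map $\pi_{uv}:A\to B$ for each edge. The value of a labeling $f:U\to A$, $f':V\to B$ is the probability that $\pi_{uv}(f(u))=f'(v)$. The *collision value* of $f$ is

$$\mathrm{col}(f):=\Pr\bigl[\pi_{uv}(f(u))=\pi_{u'v}(f(u'))\bigr],$$

where $u,u'$ are drawn independently given $v$. By Cauchy–Schwarz, $\mathrm{col}(f)$ is at least the square of the value of $(f,f')$. Conversely, giving each $v$ its most likely projected label achieves value at least $\mathrm{col}(f)$.

In the *$r$-fold repetition* of a game, vertices and labels are $r$-tuples, the $r$ edges are drawn independently, and the projections act coordinatewise. The next lemma is an algorithmic form of the parallel repetition theorem of Raz (1998). Its proof follows Dinur and Steurer (2014).

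**Lemma 3.2.** *Fix $r\ge1$, a rational $\xi\in(0,1)$, and the label sets. From a labeling $f$ of the $r$-fold repetition with $\mathrm{col}(f)\ge(1-\xi)^r$, one can compute in polynomial time a labeling of the original game with collision value at least $1-7\sqrt\xi$.*

*Proof.* Fixing the first $r-j$ arguments of $f$ and discarding its first $r-j$ labels gives a labeling of the $j$-fold repetition. Let $m_j$ be the largest collision value among these polynomially many labelings, with $m_0=1$. Take the least $j\ge1$ with $m_j\ge(1-\xi)^j$, and put $m:=(1-\xi)^{j-1}\ge m_{j-1}$. Let $g$ attain $m_j$. Separate its first coordinate from the others by writing $g(u,\bar u)=(g_1(u,\bar u),\bar g(u,\bar u))$.

For $\omega=(\bar v,\bar b)\in V^{j-1}\times B^{j-1}$, define

$$h_\omega(u,a):=\Pr_{\bar u\mid\bar v}\bigl[g_1(u,\bar u)=a,\ \pi_{\bar u\bar v}(\bar g(u,\bar u))=\bar b\bigr],\qquad s_\omega(u):=\sum_ah_\omega(u,a)\in[0,1].$$

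Write $\langle\varphi\rangle:=\frac1m\sum_\omega\Pr[\bar v]\,\varphi_\omega$. For every $u$ we have $\langle s(u)^2\rangle=\mathrm{col}(\bar g(u,\cdot))/m\le1$. Moreover,

$$\Bigl\langle\mathbb E_v\sum_{b\in B}\Bigl(\mathbb E_{u\mid v}\sum_{a:\,\pi_{uv}(a)=b}h(u,a)\Bigr)^2\Bigr\rangle=\frac{m_j}{m}\ge1-\xi.$$

The left side is convex in each vector $h_\omega(u,\cdot)$. One vector at a time, we can therefore move its whole mass $s_\omega(u)$ to a single label $a_\omega(u)$ without decreasing the left side.

For a random triple $(v,u,u')$ as in the definition of col, abbreviate $s=s_\omega(u)$ and $s'=s_\omega(u')$. Let $\chi$ indicate that $a_\omega(u)$ and $a_\omega(u')$ project to the same label of $v$. We have arranged that $\mathbb E\langle ss'\chi\rangle\ge1-\xi$, and so $\mathbb E\langle(s-s')^2\rangle\le2\xi$. Since $\langle(s+s')^2\rangle\le4$, Cauchy–Schwarz shows that $d:=\langle|s^2-s'^2|\rangle$ satisfies $\mathbb E\,d\le2\sqrt{2\xi}<3\sqrt\xi$.

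Now draw independent pairs $(\omega,\tau)$, choosing $\omega$ with probability proportional to $\Pr[\bar v]$ and $\tau$ uniformly in $[0,1]$. Give $u$ the label $a_\omega(u)$ from the first pair with $\tau<s_\omega(u)^2$. The probability that $u$ and $u'$ are labeled by the same pair and collide is

$$\frac{\langle\min(s^2,s'^2)\,\chi\rangle}{\langle\max(s^2,s'^2)\rangle}\ \ge\ \langle ss'\chi\rangle-2d,$$

because the numerator lies between $\langle ss'\chi\rangle-d$ and 1, and the denominator is at most $1+d$. The expected collision value is thus at least $1-\xi-6\sqrt\xi\ge1-7\sqrt\xi$.

At most $|U|$ draws label a new vertex, and each has polynomially many distinguishable outcomes. The conditional expectation of the collision value is a sum of terms involving two vertices each, so it can be computed in polynomial time. The method of conditional expectations therefore makes the procedure deterministic. □

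**Lemma 3.3.** *For every fixed $\delta>0$ there is a polynomial-time map from circuits to instances of* MAX 3LIN *such that a satisfying input yields an assignment of value at least $1-\delta$, and an assignment of value at least $1/2+\delta$ yields a satisfying input, both in polynomial time.*

*Proof.* We start from PCPs of proximity (Ben-Sasson et al. 2006; Dinur 2007). For every $\Delta>0$ there are constants $q$ and $\beta>0$ such that any circuit can be converted in polynomial time into a list of $q$-ary Boolean constraints, on its inputs and further variables, with two properties. Every satisfying input extends in polynomial time to an assignment that satisfies all constraints. If an assignment violates less than a fraction $\beta$ of the constraints, then its input part is within relative Hamming distance $\Delta$ of a satisfying input.

Given a circuit $C$, take a code that can be encoded, and decoded from a fraction $\Delta$ of errors, in polynomial time (Spielman 1996). Apply the above to the circuit that accepts the encodings of satisfying inputs of $C$. Form the usual game in which $u$ is a random constraint, labeled by an assignment satisfying it, and $v$ is a random variable of $u$. A satisfying input of $C$ yields a labeling of value 1. A labeling of value at least $1-\eta$, where $\eta:=\beta/(2q)$, violates at most a fraction $\beta/2$ of the constraints, so decoding yields a satisfying input.

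Assume that $\delta<1/2$ is rational. Put $\xi:=(\eta/7)^2$, and choose $r$ with $(1-\xi)^r\le4\delta^6$. Pass to the $r$-fold repetition, whose label sets we again call $A$ and $B$.

We apply the test of Håstad (2001, Section 5). Each vertex $u$ has an odd table $\Theta_u:\{\pm1\}^A\to\{\pm1\}$, with one variable per pair of opposite arguments. Each $v$ has such a table on $\{\pm1\}^B$. Draw an edge $(u,v)$, uniform $x\in\{\pm1\}^B$ and $y\in\{\pm1\}^A$, and $e\in\{\pm1\}^A$ with entries equal to $-1$ independently with probability $\delta/2$. The equation is

$$\Theta_v(x)\,\Theta_u(y)\,\Theta_u\bigl(y\cdot e\cdot(x\circ\pi_{uv})\bigr)=1.$$

Equations with a repeated variable have total weight at most $2(1-\delta/2)^{|A|}$. For $r$ large this is at most $\delta/2$. We delete them, which changes every value by at most $\delta/2$.

For a labeling of value 1, let each table return the entry of its argument at the vertex's label. These tables pass the test with probability $1-\delta/2$, which proves the first claim.

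Conversely, an assignment of value at least $1/2+\delta$ passes the original test with probability at least $(1+\delta)/2$. For $X\subseteq A$, let $X'\subseteq B$ be the set of labels with an odd number of $\pi_{uv}$-preimages in $X$. Håstad's Fourier expansion of the test gives

$$\delta\le\mathbb E\sum_X\hat\Theta_u(X)^2\,\hat\Theta_v(X')\,(1-\delta)^{|X|},$$

where only sets of odd size contribute. Let every vertex independently choose a set with probability equal to its squared Fourier coefficient, and then a uniform label from that set. The expected value of this labeling is at least

$$\mathbb E\sum_X\hat\Theta_u(X)^2\,\hat\Theta_v(X')^2/|X|\ \ge\ 2\delta^3,$$

by Cauchy–Schwarz and $(1-\delta)^{2|X|}\le1/(2\delta|X|)$. The tables have constant size, so conditional expectations find such a labeling in polynomial time. Its collision value is at least $4\delta^6$. Lemma 3.2 now yields a labeling of the original game of value at least $1-\eta$, and hence a satisfying input of $C$. □

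**Theorem 3.4.** *Fix $k\ge3$ and a sufficiently small $\varepsilon>0$. The following tasks are PLS-hard.*

(a) *Given a weighted instance of* MAX $k$LIN *in which every local optimum has value at least $1-\varepsilon$, find an assignment of value at least $1/2+\varepsilon$.*

(b) *Given a weighted instance of* MAX $k$SAT *in which every local optimum has value at least $1-\varepsilon$, find an assignment of value at least $1-2^{-k}+\varepsilon$.*

(c) *Find a $(16/17+\varepsilon)$-approximation of the worst local optimum of weighted* MAX CUT.

(d) *Find a $(21/22+\varepsilon)$-approximation of the worst local optimum of weighted* MAX 2SAT.

*Proof.* Start from the equations of Lemma 3.3, with $\delta$ small compared to $\varepsilon$.

For (a), add the same $k-3$ new variables to every equation. If their sum is 0, nothing changes. If it is 1, complementing the original variables gives an assignment of the same value for the original equations.

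For (b), replace each equation by the four clauses that exclude its falsifying assignments. Extend each clause by all sign patterns of $k-3$ new variables. An assignment of value $\lambda$ for the equations then has value $1-2^{1-k}(1-\lambda)$ for the clauses.

In both cases, proceed as in the proof of Theorem 3.1, using Theorem 2.4 with threshold $1-\delta$ and accuracy $\delta$. Every local optimum of $J$ has value at least $1-2\delta\ge1-\varepsilon$. An assignment as required in (a) or (b) yields one of value at least $1/2+\delta$ for the equations, and hence a locally optimal cut of $G$.

For (c) and (d), we use gadgets. An *$\alpha$-gadget* for an equation is a set of weighted constraints on its three variables and private auxiliary variables. Its maximum satisfied weight over the auxiliary variables is $\alpha$ if the equation holds, and at most $\alpha-1$ otherwise. There are 11-gadgets for MAX 2SAT (Bellare, Goldreich, and Sudan 1998). For MAX CUT, with one common reference vertex representing 0, there are an 8-gadget for right-hand side 0 and a 9-gadget for right-hand side 1 (Trevisan et al. 2000). As in Håstad (2001), complementing all variables if necessary makes the weighted average $\bar\alpha$ at most $17/2$ for MAX CUT. For MAX 2SAT, $\bar\alpha=11$.

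A satisfying input gives satisfied weight at least $\bar\alpha-11\delta$. Conversely, satisfied weight at least $\bar\alpha-1/2+\delta$ implies value at least $1/2+\delta$ for the equations. We thus have witness-preserving gap reductions with ratios $16/17+O(\delta)$ and $21/22+O(\delta)$, and Theorem 3.1 applies. □

Derandomizing a uniformly random assignment gives value at least $1/2$ for MAX $k$LIN and $1-2^{-k}$ for MAX $k$SAT. Parts (a) and (b) are therefore tight.

**Corollary 3.5.** *Fix $k\ge3$ and $\rho\le1$. A $\rho$-approximation of the worst local optimum of weighted* MAX $k$SAT *can be found in polynomial time if $\rho\le1-2^{-k}$. For larger $\rho$, the task is polynomial-time equivalent to solving a PLS-complete problem. The same holds for* MAX $k$LIN *with threshold $1/2$.*

## 4. Extensions and Variants

We vary, in turn, the neighborhood, the assumption on the gap reduction, and the kind of guarantee that local optima are known to have.

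**4.1. Larger Neighborhoods.** Suppose that a neighborhood contains all single flips, as do the $r$-flip neighborhoods and many neighborhoods of exponential size. Each of its local optima is a local optimum in our sense, so its worst local optimum is at least as good. Consequently, Theorems 2.4, 3.1, and 3.4 hold for every such neighborhood. For MAX $k$SAT and MAX $k$LIN with $k\ge3$, the best ratio achievable in polynomial time is then the same for all benchmarks from the worst flip-optimum to the global optimum, unless P = PLS.

**4.2. Gap Reductions That Do Not Preserve Witnesses.** Condition (G3) can be dropped at the price of a stronger complexity assumption.

**Theorem 4.1.** *Let $\Gamma$ be admissible and $\rho<\rho'\le1$, and suppose that* MAX CSP($\Gamma$) *has a $\rho$-gap reduction. If a $\rho'$-approximation of the worst local optimum can be found in polynomial time, then every problem in PLS can be solved in polynomial time on the instances that have exactly one local optimum.*

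*Proof.* Take such an instance, and write its local optimum $s$ as a bit string of fixed length. By PLS-completeness, we can construct a graph $G$ and a polynomial-time map that sends every locally optimal cut of $G$ to $s$. For each position $j$, let $C_j$ accept the local optima whose $j$th bit is 1, and let $(I_j,c_j)$ be its image under the gap reduction. Let $D_j$ apply the map to a cut and then run the algorithm of (G1), returning an arbitrary assignment if this fails.

Apply Theorem 2.4, the approximation algorithm, and the decoding, as in the proof of Theorem 3.1. If $s_j=1$, then (2.1) holds and we obtain an assignment of $I_j$ of value at least $\rho c_j$. If $s_j=0$, then no such assignment exists, by (G2). This determines $s_j$. □

The conclusion would give polynomial-time algorithms for parity games and simple stochastic games, among other problems; see Fearnley et al. (2020).

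A recent preprint (OpenAI 2026) presents a proof that MAX CUT is NP-hard to approximate beyond the ratio $0.878\ldots$ of Goemans and Williamson (1995). Suppose that this reduction is correct and satisfies (G1), as its explicit completeness argument indicates. Then that ratio is also the threshold for the worst locally optimal cut, unless the conclusion of Theorem 4.1 holds. We have not verified (G3) for it, and we do not claim PLS-hardness for ratios between $0.878\ldots$ and $16/17$.

**4.3. Guarantees That Hold for All Weights.** Theorem 3.4 shows that the hypothesis of Orlin et al. (2004, Theorem 4.3) cannot be restricted to the given weights, unless P = PLS. When it does hold for all weights, even their loss of $\varepsilon$ can be avoided. The proof uses the geometric scaling idea of Schulz and Weismantel (2002). For particular local search algorithms, Friggstad, Khodamoradi, and Salavatipour (2019) observed that this loss is unnecessary.

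Consider maximizing $d(S)=\sum_{e\in S}d_e$ over a family of subsets of an $n$-element set, with a neighborhood that does not depend on $d$. We are given a feasible set and an oracle IMPROVE. For any nonnegative weights, the oracle returns a better neighbor or reports local optimality.

**Observation 4.2.** *Suppose that, for all nonnegative weights, every local optimum has at least $\alpha$ times the optimal weight. Then, for integer weights in $[0,d_{\max}]$, a solution of weight at least $\alpha\,\mathrm{OPT}$ can be found with $O(n\log(2nd_{\max}))$ calls of* IMPROVE.

*Proof.* Run phases with $\mu=d_{\max},d_{\max}/2,\dots$, ending with the first $\mu<1/n$. In a phase, repeatedly call IMPROVE at the current solution $S$, with weights $d'_e=d_e$ for $e\in S$ and $d'_e=\max(d_e-\mu,0)$ otherwise, and move to the neighbor it returns. End the phase after $n$ moves or when local optimality is reported.

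We claim that $d(S)\ge\alpha\,\mathrm{OPT}-n\mu$ at the end of each phase. If $S$ is locally optimal for $d'$, then $d(S)=d'(S)\ge\alpha(\mathrm{OPT}-n\mu)$, which suffices. A returned neighbor $S'$ must contain some $e\notin S$ with $d'_e>0$, so $d(S')\ge d'(S')+\mu>d(S)+\mu$. The phase starts with $d(S)\ge\alpha\,\mathrm{OPT}-2n\mu$, trivially for the first phase and by induction afterwards. Hence $n$ moves also suffice.

After the last phase, $d(S)>\alpha\,\mathrm{OPT}-1$. One more call, with the true weights, either certifies a local optimum or gains at least 1. In both cases the weight is at least $\alpha\,\mathrm{OPT}$. □
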